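\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{Linear-Time Decoding at the Optimal Rate\\ of 2-Union-Free Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Union-free codes identify up to $d$ defective elements among $n$ samples with the smallest possible number $t$ of non-adaptive tests, but in general they are decoded by exhaustive search. For $d=2$ their optimal asymptotic rate is an unknown number between $0.3134$ and $1/2$, whereas the best published rate with decoding complexity $O(tn)$ is $0.3017$. We prove that for $d=2$ the optimal rate itself is achievable with complexity $O(tn)$. Moreover, every sufficiently long $2$-union-free code whose rate is at least $0.9999$ times the optimal one contains a subcode with at least $n/(2t)$ columns in which all outcomes are decoded in $O(tn)$ operations. The decoder is deterministic and stores only $t^{O(1)}$ bits besides the matrix of the subcode.
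\end{abstract}

\section{Introduction}\label{sec::intro}
In group testing, which goes back to Dorfman~\cite{dorfman}, a few of $n$ samples are defective, and a test tells us whether a chosen pool of samples contains a defective one. We study the combinatorial non-adaptive problem: all $t$ pools are fixed in advance, and every set of at most $d$ defectives has to be recovered without error. Other models are surveyed in~\cite{aldridge}.

The designs that solve this problem are exactly the \textit{union-free codes} of Kautz and Singleton~\cite{kautz}. Their definition suggests no decoder other than a search through all possible sets of defectives, at the cost of $O(tn^d)$ operations. The usual way to reach complexity $O(tn)$, which is linear in the size of the testing matrix, is to impose an extra condition on the code. This leads to \textit{disjunctive codes}~\cite{kautz} and \textit{strongly separable matrices}~\cite{fan,qian}. Still faster decoders are available if a constant factor in the number of tests is not a concern~\cite{indyk,cheraghchi}.

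The closest work to ours is that of Vorobyev~\cite{vorobyev}, who introduced \textit{union-free codes with fast decoding} (UFFD codes). In such a code the list of samples that appear in no negative test has size at most $n^{1/d}$, so the exhaustive search inside the list is cheap. For $d=2$ he obtained the rate $0.3017$, which is below the rate $0.31349$ of the union-free codes of Coppersmith and Shearer~\cite{coppersmith}. Goshkoder, Polyanskii and Vorobyev~\cite{goshkoder} extended the method to $d\ge3$; for $d=2$ their table of best known bounds shows the same gap. These results concern particular random ensembles. They leave open whether the best union-free codes are better than the best codes with linear-time decoding.

We answer this question for $d=2$: the two optimal asymptotic rates are equal. Here the decoder may keep $t^{O(1)}$ bits along with the matrix. In particular, the rate achievable with complexity $O(tn)$ is at least $0.31349$, and every improvement of the lower bound for $2$-union-free codes, by any construction, carries over to linear-time decoding.

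Since the optimal codes are unknown, the decoder has to work with very little information about the code. We show that for constant-weight codes of rate at least $0.3134$ the list size $n^{1/2}$ of~\cite{vorobyev} can be replaced by $n^{0.945}$, once $o(n)$ columns are deleted. Unlike the original condition, the relaxed one follows from near-optimality. To handle such long lists we use the union-free property twice. First, it allows us to get rid of any $o(n)$ outcomes, and an entropy argument shows that for all other outcomes the list can be shortened. Second, it bounds the number of pairs that nearly produce a given outcome, which makes a nearest neighbor search efficient.

Finding two sets with a given union is an instance of the Orthogonal Vectors problem. The general algorithms for low dimension~\cite{nederlof,durr,alman} lose a factor exponential in $t$, which is too much for our purpose. Our algorithm does borrow several known tools. The list is shortened by Blackwell's approachability procedure~\cite{blackwell}, in the spirit of data-dependent hashing~\cite{andoni}. The search uses filters of the kind introduced by May and Ozerov~\cite{may}, see also~\cite{ahle}, with a product structure as in~\cite{becker,nederlof}, followed by dynamic programming over subsets~\cite{yates}.

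Section~\ref{sec::notation} contains the definitions. The decoding algorithm is described and analyzed in Section~\ref{sec::main}. The main theorems are stated and proved in Section~\ref{sec::proof}, and Section~\ref{sec::conclusion} lists open questions.

\section{Preliminaries}\label{sec::notation}
A code of length $t$ and size $n$ is a binary $t\times n$ matrix $C$, whose rows are tests and whose columns are samples. Its rate is $(\log n)/t$; all logarithms are binary. We identify a column with its support, a subset of $[t]=\{1,\ldots,t\}$, and call the size of this subset its \textit{weight}. A \textit{subcode} is obtained by deleting columns. A set $U\subseteq[t]$ \textit{covers} a column $X$ if $X\subseteq U$.

\begin{definition}[\cite{kautz,vorobyev}]
An outcome is a union of at most $d$ columns. A code is $d$-union-free if different sets of at most $d$ columns give different outcomes. It is a $d$-UFFD code if, in addition, no outcome covers more than $n^{1/d}$ columns.
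\end{definition}

Write $n_{UF}(t,d)$ for the largest size of a $d$-union-free code of length $t$, and put
$$
R_{UF}(d)=\limsup_{t\to\infty}\frac{\log n_{UF}(t,d)}{t}.
$$
The rate $R_{UFFD}(d)$ is defined in the same way. To \textit{decode} an outcome is to find the set of at most $d$ columns that produces it. We count operations on a random access machine.

\begin{definition}\label{def::lin}
A sequence of $d$-union-free codes with $t\to\infty$ is linear-time decodable if one deterministic algorithm decodes every outcome of every code of the sequence in $O(tn)$ operations. The algorithm receives the outcome, the matrix, and an auxiliary string of $t^{O(1)}$ bits that depends on the code but not on the outcome. The supremum of the limiting rates of such sequences is denoted by $R_{LIN}(d)$.
\end{definition}

At a positive rate the auxiliary string has length polylogarithmic in $n$. We use it only to store one integer and to fix the random choices of the algorithm. UFFD codes are linear-time decodable~\cite{vorobyev}, hence
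$$
R_{UFFD}(d)\le R_{LIN}(d)\le R_{UF}(d).
$$

We denote entropy by $H$, mutual information by $I$, the binary entropy function by $h$, and set
$$
D(x\|y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}.
$$
For every $m\in(0,1)$ we have the standard estimates
\begin{equation}\label{eq::binom}
\frac{2^{Nh(k/N)}}{N+1}\le\binom Nk\le m^{-k}(1-m)^{-(N-k)}.
\end{equation}
We also need one elementary inequality.

\begin{proposition}\label{pr::elementary}
If $u\in[0,1]$ and $v=1-u$, then
$$
(1-0.96u^{7/6})^2(1-u^{7/3})\ge v^{7/3}.
$$
\end{proposition}
\begin{proof}
By concavity, $1-u^\theta\ge\theta v$ for $\theta\in[0,1]$. Therefore $1-u^{7/6}\ge v(1+u/6)$ and
$$
1-u^{7/3}\ge v(1+u+u^2/3)\ge v(1+u/2)^2 .
$$
So it is enough to show that $q\ge v^{2/3}$, where
\begin{align*}
q&=\bigl(0.04+0.96v(1+u/6)\bigr)(1+u/2)\\
 &=0.06+1.66v-0.8v^2+0.08v^3 .
\end{align*}
This is clear for $v=0$. For $v=x^3$ with $x\in(0,1]$ we have $50(q-x^2)=x^2(1-x)(f(x)-47)$, where
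$$
f(x)=\frac3{x^2}+\frac3x+(36-4x^3)(x+x^2+x^3).
$$
The function $f$ is convex on $(0,1]$, because its polynomial part has second derivative $72+216x-48x^2-80x^3-120x^4>0$. As $f(0.44)>47.9$ and $|f'(0.44)|<0.2$, the tangent at $0.44$ gives $f>47$ on $(0,1]$.
\end{proof}

\section{Decoding with Long Lists}\label{sec::main}
Throughout this section $t$ is large, and $C$ is a $2$-union-free code of length $t$ and size
$$
n\ge2^{0.3134t},
$$
all columns of which have the same weight $w$. Note that $n\le2^{t/2+1}$, since $\binom n2\le2^t$. For an outcome $U$ put
$$
\Lambda(U)=0.2088\,t-0.118\,(|U|-w).
$$
We begin with the outcomes that the algorithm will not handle.

\begin{definition}\label{def::exceptional}
An outcome $U$ is heavy if $|U|>0.944t$. It is balanced if there are random variables $X$ and $Y$, taking values in the set of columns covered by $U$, such that
\begin{gather}
\Pr(i\in X)+\Pr(i\in Y)\ge1-1/t\quad\text{for all }i\in U,\label{eq::balanced}\\
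2H(X)+H(Y)\ge3\log n-\Lambda(U).\label{eq::entropy}
\end{gather}
\end{definition}

\begin{proposition}\label{pr::count}
There are at most $2^{0.312t}$ heavy outcomes and at most $2^{0.3132t+3}$ balanced outcomes.
\end{proposition}
\begin{proof}
The first claim holds because $h(0.056)<0.312$.

Let $U$ be a uniformly random balanced outcome. Given $U$, draw $X$ and $Y$ as in Definition~\ref{def::exceptional}. The unconditional entropies of $X$ and $Y$ are at most $\log n$, so~\eqref{eq::entropy} yields
\begin{equation}\label{eq::upper}
2I(X;U)+I(Y;U)\le0.2088t-0.118\,\E(|U|-w).
\end{equation}
Let $U_i,X_i,Y_i$ be the indicators of the row $i$ in these sets, and let $U_{<i}=(U_1,\ldots,U_{i-1})$. By the chain rule,
\begin{equation}\label{eq::chain}
I(X;U)\ge\sum_{i=1}^tI(X_i;U_i\mid U_{<i}),
\end{equation}
and similarly for $Y$.

Fix $i$ and condition on a value of $U_{<i}$. Under this conditioning put $u=\Pr(i\in U)$, $v=1-u$, and
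$$
x=\Pr(i\in U\setminus X),\qquad y=\Pr(i\in U\setminus Y).
$$
We claim that, under the same conditioning,
\begin{equation}\label{eq::letter}
2I(X_i;U_i)+I(Y_i;U_i)\ge\tfrac23h(u)-0.118x-\tfrac2t .
\end{equation}
We may assume that $0<u<1$. Put $s_1=1-0.96u^{7/6}$ and $s_2=1-u^{7/3}$. If $X_i=1$, then $U_i=1$. If $X_i=0$, we bound the entropy of $U_i$ by its cross-entropy with the distribution that gives probability $s_1$ to zero. Treating $Y$ in the same way with $s_2$, we obtain
\begin{align*}
H(U_i\mid X_i)&\le-v\log s_1-x\log(1-s_1),\\
H(U_i\mid Y_i)&\le-v\log s_2-y\log(1-s_2).
\end{align*}
By~\eqref{eq::balanced} we have $x+y\le u(1+1/t)$, and Proposition~\ref{pr::elementary} says that $s_1^2s_2\ge v^{7/3}$. Hence
\begin{align*}
&2H(U_i\mid X_i)+H(U_i\mid Y_i)\\
&\quad\le-\tfrac73v\log v-\tfrac73(x+y)\log u-2x\log0.96\\
&\quad\le\tfrac73h(u)+\tfrac2t+0.118x .
\end{align*}
Subtracting this from $3H(U_i)=3h(u)$ gives~\eqref{eq::letter}.

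Now average~\eqref{eq::letter} over $U_{<i}$ and sum over $i$. The terms $h(u)$ add up to $H(U)$, and the terms $x$ add up to $\E|U\setminus X|=\E(|U|-w)$. Comparing with~\eqref{eq::upper} and~\eqref{eq::chain}, we get $\frac23H(U)\le0.2088t+2$, as required.
\end{proof}

Each heavy or balanced outcome is produced by exactly one set of columns, and this set is not empty. Delete one column from each of these sets and call the resulting subcode $C'$. By Proposition~\ref{pr::count} it has $(1-o(1))n$ columns. None of its outcomes is a heavy or balanced outcome of $C$. The number $n$, which still denotes the size of $C$, is written in the auxiliary string.

We now describe how to decode an outcome $U$ of $C'$. If $|U|\le w$, there is at most one defective, and one pass over the matrix suffices. So assume that $U=B_1\cup B_2$ for two distinct columns $B_1,B_2$. The first step is the same as in~\cite{vorobyev}.

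\textbf{Step 1.} Compute the list $S$ of the columns of $C'$ covered by $U$.

\textbf{Step 2.} Call a pair $(M_1,M_2)$ of numbers from $\{1,2,4,\ldots\}$ \textit{large} if $M_1,M_2\le|S|$ and $M_1^2M_2\ge n^32^{-\Lambda(U)}$. For each large pair, start with weights $y_i=0$, $i\in U$, and repeat the following round.
\begin{enumerate}
\item For $j=1,2$ let $T_j$ consist of $M_j$ columns $X\in S$ with the greatest values of $y(X)=\sum_{i\in X}y_i$.
\item For $i\in U$ let $p_i$ be the fraction of columns of $T_1$ that contain $i$ plus the fraction of columns of $T_2$ that contain $i$.
\item If $\sum_iy_ip_i<\sum_iy_i$, record $T_1$ and $T_2$ and stop. Otherwise replace each $y_i$ by $\max(0,y_i+1-p_i)$.
\end{enumerate}
For $M<|S|$ let $S(M)$ be the union of all recorded sets of size at most $M$. For $M\ge|S|$ let $S(M)=S$. In both cases $|S(M)|=O(t^2M)$.

\textbf{Step 3.} For all $M_1,M_2\in\{1,2,4,\ldots\}$ such that
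\begin{equation}\label{eq::small}
M_2\le M_1<2|S|,\qquad M_1^2M_2\le8n^32^{-\Lambda(U)},
\end{equation}
look for $X\in S(M_1)$ and $Y\in S(M_2)$ with $X\cup Y=U$, using Proposition~\ref{pr::search} below.

\begin{proposition}\label{pr::sieve}
Step 2 takes $t^{O(1)}|S|$ operations. Up to the order of $B_1$ and $B_2$, there is a pair $(M_1,M_2)$ considered in Step 3 with $B_1\in S(M_1)$ and $B_2\in S(M_2)$.
\end{proposition}
\begin{proof}
Suppose that for some large pair the procedure does not stop within $t^3$ rounds. In each of these rounds $\sum_iy_i(1-p_i)\le0$ and $|1-p_i|\le1$, so $\sum_iy_i^2$ grows by at most $t$. Thus $y_i\le t^2$ after $t^3$ rounds. On the other hand, $y_i$ is at least the sum of $1-p_i$ over the rounds. So the average of $p_i$ over the rounds is at least $1-1/t$ for every $i\in U$.

Pick one of the rounds uniformly, and then pick $X\in T_1$ and $Y\in T_2$ uniformly. We have just verified~\eqref{eq::balanced}. Also $H(X)\ge\log M_1$ and $H(Y)\ge\log M_2$, which gives~\eqref{eq::entropy}. Hence $U$ is balanced, a contradiction. There are $O(t^2)$ large pairs, and a round takes $t^{O(1)}|S|$ operations, so the first claim follows.

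Let $T_1,T_2$ be the sets recorded for some large pair. If $B_1\notin T_1$ and $B_2\notin T_2$, then $y(B_j)$ is at most the average of $y(X)$ over $T_j$, and the final weights satisfy
$$
y(B_1)+y(B_2)\le\sum_iy_ip_i<\sum_iy_i .
$$
This is impossible, since $B_1\cup B_2=U$ and $y_i\ge0$. So $B_1\in T_1$ or $B_2\in T_2$.

Let $M_j$ be the least power of two with $B_j\in S(M_j)$, and order the columns so that $M_2\le M_1$. Clearly $M_1<2|S|$. If $M_2\ge2$, then by the previous paragraph and minimality the pair $(M_1/2,M_2/2)$ is not large, which implies~\eqref{eq::small}. If $M_2=1$, then~\eqref{eq::small} follows from $M_1<2n$ and $2^{\Lambda(U)}\le n$.
\end{proof}

It remains to carry out the search in Step 3. The decoder knows the relative overlap
$$
\delta=\frac{|B_1\cap B_2|}{|U|}=\frac{2w-|U|}{|U|}\in[0,1].
$$
The search depends on tuples $P=(\gamma,\eps,\sigma,s,m_1,m_2)$, where $\gamma\in[0,1)$ and the other entries lie in $(0,1)$. Put $\tau=1/30$ and $\xi=\frac{\tau(1-\tau)}{s(1-s)}$, and define
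\begin{align*}
E_1(P)&=(1-\gamma)\bigl[\tfrac{1-\delta}2D(\eps\|m_1)+\delta D(\sigma\|m_1)\bigr],\\
E_2(P)&=(1-\gamma)\bigl[\tfrac{1-\delta}2D(\eps\|m_2)+\delta D(1-\sigma\|m_2)\bigr],\\
E_3(P)&=(1-\gamma)\bigl[\log(1+\xi)\\
&\qquad\qquad+(1-\delta)D(\eps\|\tau)+\delta D(\sigma\|s)\bigr],\\
E_4(P)&=1-(1-\gamma)\bigl[(1-\delta)h(\eps)+\delta h(\sigma)\bigr].
\end{align*}

\begin{proposition}\label{pr::search}
Fix two tuples $P$ and $Q$. Let $\theta\in[0,1]$ and $E_j=\theta E_j(P)+(1-\theta)E_j(Q)$. Given $S_1,S_2\subseteq S$, a randomized algorithm finds $X\in S_1$ and $Y\in S_2$ with $X\cup Y=U$ whenever they exist, and its expected number of operations is at most
$$
2^{o(t)}\left(|S_1|2^{E_1|U|}+|S_2|2^{E_2|U|}+2^{E_3|U|}+2^{E_4|U|}\right).
$$
The last term can be omitted if $\gamma=0$ in both tuples. The term $o(t)$ is uniform in $\theta$ and in the input. The random choices are described by $t^{O(1)}$ bits and can be made in advance.
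\end{proposition}
\begin{proof}
We distribute the columns among buckets so that the required pair shares a bucket, and compare columns only inside buckets.

\textit{Blocks.} Split $U$ into at most $\lceil\sqrt t\rceil$ blocks of at most $\lceil\sqrt t\rceil$ rows. For every block guess the numbers $a$, $b$, $\alpha$ of its rows that lie in $X\setminus Y$, $Y\setminus X$, $X\cap Y$ for the required pair. We try all $2^{o(t)}$ guesses with the correct totals $\frac{1-\delta}2|U|$, $\frac{1-\delta}2|U|$, $\delta|U|$. For a given guess, keep only the columns of $S_1$ that have weight $a+\alpha$ in each block, and the columns of $S_2$ that have weight $b+\alpha$ in each block.

Next, divide the blocks into three groups. The first group will use the tuple $P$, the second will use $Q$, and the rows of the third form a set $J$. We require that each of the three totals be divided among the groups in the proportions
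$$
\theta(1-\gamma_P),\quad(1-\theta)(1-\gamma_Q),\quad\theta\gamma_P+(1-\theta)\gamma_Q,
$$
up to $O(t^{3/4})$ rows. By Chebyshev's inequality, an independent assignment of the blocks with these probabilities succeeds with positive probability. So a suitable division exists, with $J$ empty if $\gamma_P=\gamma_Q=0$, and exhaustive search finds it in time $2^{o(t)}$.

\textit{One block.} Consider a block of the first or second group, with $\ell=a+b+\alpha$ rows. In this part of the proof all sets are restricted to the block, and $\overline Y$ is the complement of $Y$ in it. The numbers $\eps a$, $\eps b$, $\sigma\alpha$ are rounded down. The sign $\lesssim$ hides a factor $t^{O(1)}$, which also absorbs the rounding. The product of such factors over all blocks is $2^{o(t)}$.

Let $(X,Y)$ be a pair of sets that covers the block and agrees with the guess. Call a set $Z$ \textit{central} for this pair if $Z$ misses exactly $\eps a$ rows of $X\setminus Y$, contains exactly $\eps b$ rows of $Y\setminus X$, and misses exactly $\sigma\alpha$ rows of $X\cap Y$. All central sets have the same size $z$, and each pair has
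$$
N=\binom a{\eps a}\binom b{\eps b}\binom\alpha{\sigma\alpha}
$$
of them. There are at most $3^\ell$ pairs, and for any collection of pairs some $z$-set is central for at least a fraction $N/\binom\ell z$ of the collection. Hence the greedy algorithm finds, in time $2^{O(\ell)}$, a family of at most $3\ell\binom\ell z/N$ sets that contains a central set for every pair.

Apply a uniformly random permutation of the block to this family, independently for different blocks, and call the result $\mathcal Z$. It still contains a central set for every pair, and each $z$-set belongs to it with probability at most $3\ell/N$. By~\eqref{eq::binom},
\begin{equation}\label{eq::buckets}
|\mathcal Z|\lesssim2^{\ell-(a+b)h(\eps)-\alpha h(\sigma)}.
\end{equation}
These permutations are the only random choices. One permutation for each block number and each block length can be drawn in advance.

Put $k=\eps a+\eps b$. Say that a $z$-set $Z$ \textit{accepts} $X\in S_1$ if $|X\triangle Z|=k+\sigma\alpha$, and that it accepts $Y\in S_2$ if $|\overline Y\triangle Z|=k+\alpha-\sigma\alpha$. A central set accepts both members of its pair.

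A column $X\in S_1$ is accepted by $\binom{a+\alpha}{\eps a+\sigma\alpha}\binom b{\eps b}$ sets of size $z$. Multiplying by $3\ell/N$ and using~\eqref{eq::binom} with $m=m_1$, we see that the expected number of sets in $\mathcal Z$ that accept $X$ is
\begin{equation}\label{eq::first}
\lesssim2^{aD(\eps\|m_1)+\alpha D(\sigma\|m_1)}.
\end{equation}
A column $Y\in S_2$ is accepted by $\binom{b+\alpha}{\eps b+\alpha-\sigma\alpha}\binom a{\eps a}$ sets of size $z$, and the corresponding expectation is
\begin{equation}\label{eq::second}
\lesssim2^{bD(\eps\|m_2)+\alpha D(1-\sigma\|m_2)}.
\end{equation}

Now suppose that $X\in S_1$ and $Y\in S_2$ leave exactly $r$ rows of the block uncovered. Then $|X\cap Y|=\alpha+r$, so $X$ and $\overline Y$ agree on $a+b-2r$ rows and differ on $\alpha+2r$ rows. Let $Z$ accept both columns, and let it differ from $X$ on $e_1$ rows of the first kind and $e_2$ rows of the second kind. Then
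$$
e_1+e_2=k+\sigma\alpha,\quad e_1+(\alpha+2r-e_2)=k+\alpha-\sigma\alpha,
$$
that is, $e_1=k-r$ and $e_2=\sigma\alpha+r$. So there are at most $\binom{a+b-2r}{k-r}\binom{\alpha+2r}{\sigma\alpha+r}$ such sets $Z$. Bound the two binomial coefficients by~\eqref{eq::binom} with $m=\tau$ and $m=s$, respectively. It follows that the expected number of sets in $\mathcal Z$ that accept both columns is
\begin{equation}\label{eq::pairs}
\lesssim\xi^r\,2^{(a+b)D(\eps\|\tau)+\alpha D(\sigma\|s)}.
\end{equation}

\textit{Filling the buckets.} A bucket is a choice of one set from $\mathcal Z$ in every block outside $J$. A column is placed in a bucket if all the chosen sets accept it. For the correct guess the required columns always share a bucket. The buckets of one column form a product set whose factors can be listed in time $2^{O(\sqrt t)}$, and we store only non-empty buckets. Multiplying~\eqref{eq::first} and~\eqref{eq::second} over the blocks, we find that the expected cost of filling the buckets is bounded by the first two terms in the statement.

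\textit{Searching the buckets.} In each bucket we list the pairs $(X,Y)$ with $J\subseteq X\cup Y$ and test whether $X\cup Y=U$. If $J$ is empty, these are all pairs in the bucket. Otherwise we first build a table. For every $0\le i\le|J|$ and $V\subseteq J$, it tells whether the bucket has a column $Y\in S_2$ that contains $V$ on the first $i$ rows of $J$ and coincides with $V$ on the other rows of $J$. An entry of level $i$ is the disjunction of at most two entries of level $i-1$, and the entries of level $0$ point to the columns themselves. Starting from $i=|J|$ and $V=J\setminus X$ and following positive entries, we list all partners of $X$ in time $t^{O(1)}$ each. A table has $O(t2^{|J|})$ entries, so by~\eqref{eq::buckets} all tables together have at most $2^{E_4|U|+o(t)}$ entries.

Finally, we count the tests. For a tested pair the set $U\setminus(X\cup Y)$ lies outside $J$. Since the code is union-free, \textit{each such set arises from at most two ordered pairs}. We may therefore sum the product of the bounds~\eqref{eq::pairs} over subsets of $U\setminus J$ instead of over pairs of columns. This sum factors over the blocks, and $\sum_r\binom\ell r\xi^r=(1+\xi)^\ell$. Hence the expected number of tests is at most
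$$
2^{o(t)}\prod(1+\xi)^\ell\,2^{(a+b)D(\eps\|\tau)+\alpha D(\sigma\|s)}=2^{E_3|U|+o(t)},
$$
where the product is taken over the blocks outside $J$.
\end{proof}

\begin{table*}[t]
\centering
\caption{Parameters of the search and upper bounds on the exponents over each interval of $\delta$}
\label{tab::param}
\begin{tabular}{|c|c|c|cccccc|cccc|}
\hline
$\delta$ & $K$ & tuple & $\gamma$ & $\eps$ & $\sigma$ & $s$ & $m_1$ & $m_2$ & $E_1$ & $E_2$ & $E_3$ & $E_4$\\
\hline
$[0,0.16]$ & 0.162 & $P$ & 0 & 0.144 & 0.5 & 0.5 & 0.24 & 0.24 & 0.0536 & 0.0536 & 0.3288 & --\\
 & & $Q$ & 0 & 0.144 & 0.32 & 0.45 & 0.19 & 0.29 & 0.0156 & 0.1109 & 0.3305 & --\\
\hline
$(0.16,0.21]$ & 0.171 & $P$ & 0 & 0.157 & 0.5 & 0.5 & 0.275 & 0.275 & 0.0566 & 0.0566 & 0.3300 & --\\
 & & $Q$ & 0 & 0.15 & 0.32 & 0.45 & 0.21 & 0.33 & 0.0167 & 0.1252 & 0.3257 & --\\
\hline
$(0.21,1]$ & 0.171 & $P$ & 0.1 & 0.18 & 0.5 & 0.5 & 0.36 & 0.36 & 0.0531 & 0.0531 & 0.3304 & 0.3275\\
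 & & $Q$ & 0.047 & 0.165 & 0.33 & 0.45 & 0.26 & 0.455 & 0.0176 & 0.1297 & 0.3308 & 0.3305\\
\hline
\end{tabular}
\end{table*}

We now choose the parameters. Put $\eta=5\cdot10^{-5}$.

\begin{proposition}\label{pr::time}
Suppose that $1\le M_2\le M_1\le2n^{0.945}$, $M_1^2M_2\le8n^32^{-\Lambda(U)}$, and $|S_j|=O(t^2M_j)$ for $j=1,2$. With suitable $P$, $Q$, $\theta$, the search of Proposition~\ref{pr::search} takes at most $n2^{-\eta t+o(t)}$ operations in expectation.
\end{proposition}
\begin{proof}
Take $P$, $Q$ and the number $K$ from the part of Table~\ref{tab::param} that contains $\delta$. For a fixed tuple the four exponents are affine functions of $\delta$, so each bound in the table is verified by evaluating an explicit expression at the two ends of the interval. The table shows that
\begin{gather*}
E_1(P)\le K/3,\qquad E_2(P)\le K/3,\\
E_1(Q)\le0.018,\qquad E_2(Q)\le K-0.036 .
\end{gather*}
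It also shows that $E_3\le0.331$, and that $E_4\le0.331$ unless $\gamma=0$ in both tuples.

The outcome $U$ is not heavy, so
$$
2^{0.331|U|}\le2^{0.3125t}\le n2^{-\eta t}.
$$
This takes care of the last two terms in Proposition~\ref{pr::search}.

Since $|U|-w=\frac{1-\delta}2|U|\le0.472(1-\delta)t$, we have $\Lambda(U)\ge0.1531t$ for all $\delta$, and $\Lambda(U)\ge0.162t$ for $\delta>0.16$. In both cases, for large $t$,
$$
\Lambda(U)\ge(0.944K+3\eta)t+3 .
$$
Define $x_1,x_2$ by $M_j=n2^{-(0.944x_j+\eta)t}$. Our assumptions give
$$
x_2\ge x_1\ge0.018,\qquad2x_1+x_2\ge K,
$$
where the bound on $x_1$ uses $n^{0.055}\ge2^{0.0172t}$.

Let $x=\min(x_1,K/3)$, and choose $\theta\in[0,1]$ such that $\theta K/3+0.018(1-\theta)=x$. Then $E_1\le x\le x_1$ and $E_2\le K-2x\le x_2$. Hence $M_j2^{E_j|U|}\le n2^{-\eta t}$ for $j=1,2$, which bounds the first two terms.
\end{proof}

\section{Optimal Rate for $d=2$}\label{sec::proof}
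Coppersmith and Shearer~\cite{coppersmith} proved that
\begin{equation}\label{eq::cs}
0.31349\le R_{UF}(2)\le0.4998 .
\end{equation}
For linear-time decoding, strongly separable matrices give $R_{LIN}(2)\ge0.2237$~\cite{qian}, and UFFD codes give $R_{LIN}(2)\ge0.3017$~\cite{vorobyev}. Of these bounds we use only the lower bound in~\eqref{eq::cs}.

The first theorem relaxes the list size in the definition of UFFD codes.

\begin{theorem}\label{th::lists}
Let $t$ be large, and let $C$ be a constant-weight $2$-union-free code of length $t$ and size $n\ge2^{0.3134t}$. Then $C$ has a subcode of size $(1-o(1))n$ all of whose outcomes are decoded by a deterministic algorithm, with an auxiliary string of $t^{O(1)}$ bits, in $O(n^{1.055})$ operations.

If, in addition, every outcome of $C$ of weight at most $0.944t$ covers at most $n^{0.945}$ columns, then $O(tn)$ operations suffice. In this case only $O(n^{1-c})$ of them are performed after Step 1, where $c>0$ is an absolute constant.
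\end{theorem}
\begin{proof}
Take the subcode $C'$ and the algorithm of Section~\ref{sec::main}. By Propositions~\ref{pr::sieve} and~\ref{pr::search}, the algorithm always finds a pair of columns with union $U$, and this pair is unique.

Assume the additional condition. The code $C'$ has no heavy outcomes, so $|S|\le n^{0.945}$. Step 2 takes $t^{O(1)}n^{0.945}$ operations, and Proposition~\ref{pr::time} applies to each of the $O(t^2)$ searches in Step 3. As $n\le2^{t/2+1}$, the expected cost of Steps 2 and 3 is at most $n^{1-\eta}$.

Next we remove the randomness. Call the collection of all random choices a seed. By Markov's inequality, for a fixed outcome the cost exceeds $n^{1-\eta/2}$ with probability at most $n^{-\eta/2}$. Take $\lceil6/\eta\rceil$ independent seeds. The probability that the cost exceeds this limit for all of them is at most $n^{-3}$. There are at most $n^2$ outcomes, so some choice of the seeds works for every outcome. We write these seeds in the auxiliary string and try them one after another, interrupting each run after $n^{1-\eta/2}$ operations. This proves the second claim with $c=\eta/2$.

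Without the additional condition, Step 2 takes $t^{O(1)}n$ operations. A pair satisfying~\eqref{eq::small} still has
$$
M_2\le2n2^{-\Lambda(U)/3}\le2n2^{-0.051t}\le n^{0.945}.
$$
If $M_1>n^{0.945}$, split $S(M_1)$ into $O(n^{0.055})$ parts of size at most $n^{0.945}$. Apply Proposition~\ref{pr::time} to each part, with $n^{0.945}$ in place of $M_1$. The expected cost of Steps 2 and 3 is at most $n^{1.055-\eta}$, and the seeds are fixed as before.
\end{proof}

For a code of nearly optimal rate the additional condition holds automatically. This gives the main result.

\begin{theorem}\label{th::main}
$$
R_{LIN}(2)=R_{UF}(2).
$$
More precisely, for large $t$ every $2$-union-free code of length $t$, size $n$ and rate at least $0.9999R_{UF}(2)$ has a subcode of size $n'\ge n/(2t)$ all of whose outcomes are decoded by a deterministic algorithm, with an auxiliary string of $t^{O(1)}$ bits, in $O(tn')$ operations.
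\end{theorem}
\begin{proof}
Write $R=R_{UF}(2)$. The columns of the most frequent weight form a code $C$ of size $n_1\ge n/(t+1)$. By~\eqref{eq::cs} we have $0.9999R>0.3134$, so $n_1\ge2^{0.3134t}$ for large $t$.

Let $|U|\le0.944t$. The columns covered by $U$ vanish outside $U$, so they form a $2$-union-free code of length $\lfloor0.944t\rfloor$. By the definition of $R$, their number is at most
$$
2^{(0.944R+o(1))t}\le n_1^{0.945},
$$
where we used $0.944<0.945\cdot0.9999$. Theorem~\ref{th::lists} now gives a subcode of size $(1-o(1))n_1\ge n/(2t)$ with the required decoder.

The algorithm is the same for all codes. Applying this to a sequence of codes whose rates tend to $R$, we obtain $R_{LIN}(2)\ge R$. The reverse inequality holds by definition.
\end{proof}

For the subcodes of Theorem~\ref{th::main} even the pass over the matrix can be avoided, if an index of $O(tn')$ bits is prepared in advance. Divide the rows into four nearly equal parts, and for each part store the columns sorted by their restrictions to it. An outcome $U$ is not heavy, so some part has at least $0.014t$ rows outside $U$. The columns vanishing on these rows form a $2$-union-free code of length at most $0.986t$, so there are at most $(n')^{0.99}$ of them. They are retrieved with at most $2^{t/4+1}\le(n')^{0.8}$ binary searches, and they include the whole list $S$. Thus, with the index, every outcome is decoded in $O((n')^{1-c})$ operations.

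\section{Conclusion}\label{sec::conclusion}
We have shown that for two defectives linear-time decoding, in the sense of Definition~\ref{def::lin}, is possible at the optimal asymptotic rate of union-free codes. The proof does not determine this rate. The result is asymptotic: the terms $2^{o(t)}$ are large, and we do not claim that the subcode and the auxiliary string can be found in linear time.

Two questions remain open. Our subcodes may have lists longer than $n^{1/2}$, so we do not know whether $R_{UFFD}(2)=R_{UF}(2)$. We also do not know whether $R_{LIN}(d)=R_{UF}(d)$ for $d\ge3$. Our argument needs $t$ to be a small multiple of $\log n$, and the known rates for larger $d$ are too low for it.

\end{document}
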